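# The Critical Exponent of the Erasure-Type Parallel-Relay Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

A source reaches $K$ relays through independent copies of a discrete channel of capacity $C_0$, and the relays reach a destination through equal orthogonal links of total capacity $B$. For $B\le C_0$, decoding relays achieve the network capacity $B$. We determine how the capacity separates from $B$ beyond this point. For every fixed $K\ge2$, the capacity at $B=C_0+x$ is
$$B-x^{\,2-1/K+o(1)}\qquad\text{as }x\downarrow0 .$$
This holds for erasure channels, for Z-channels, and for every channel of positive dispersion in which all inputs but at most one can be identified with certainty from some output. The converse applies to arbitrary codes and relay functions. The binary-symmetric channel is not in this class. For it, we place the gap between the orders $x^2$ and $x^{2-1/K+o(1)}$.

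## 1 Introduction

This paper concerns the capacity of parallel-relay networks at the point where decoding at the relays stops being optimal.

Ong, Johnson, and Kellett [1], [2] showed that decoding relays achieve the capacity of the binary-symmetric parallel-relay network when the total relay-to-destination capacity $B$ is at most the source-to-relay capacity $C_0$. The capacity then equals the cut-set bound $B$. At rates above $C_0$, no relay can decode the message. We ask how much of an additional link capacity $x=B-C_0$ is then wasted, and how this depends on the number of relays.

For erasure-type channels of positive dispersion and fixed $K\ge2$, we show that the waste is $x^{2-1/K}$ as $x\downarrow0$, up to logarithmic factors. The exponent is $3/2$ for two relays, $5/3$ for three, and so on.

The parallel-relay network was introduced in [3]. The standard lower bounds superimpose a decoded layer and a compressed layer [4], [5]. Upper bounds below the cut-set bound were developed for the single-relay channel using concentration of measure [6], [7], reverse hypercontractivity [8], optimal transport [9], and auxiliary variables [10]. They were extended to two parallel relays in [11] and, most recently, in [12]. For the erasure channel, the bounds of [11] and [12] allow a waste of $O(x^2)$ (Remark 1), so they miss the true order $x^{3/2+o(1)}$.

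Our upper bound rests on a new argument. Each relay draws a codeword from its posterior distribution. If the waste is small, these $K$ guesses nearly determine the transmitted codeword. We show that they can then rarely agree on a wrong symbol. This forces each individual relay to get almost all symbols right.

The tools are Marton's coupling [13] and the standard exchangeability of posterior samples. Our lower bound applies the superposition scheme of [4], [5] to blocks whose length grows as $x\downarrow0$. It uses erasure decoding [14], channel dispersion [15], and finite-length processing at relays, as in [16].

Table 1 summarizes the results. Theorems 1 and 2 give upper bounds to the capacity, Theorem 3 gives a lower bound, and Theorem 4 gives the exponent. We do not determine the exponent for the binary-symmetric channel (BSC) itself.

Table 1: The gap between $B=C_0+x$ and the capacity, up to constant factors, for fixed $K\ge2$ and small $x$

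| Source-to-relay channel | At least | At most |
|---|---|---|
| Revealing (Definition 1) with positive dispersion, e.g., erasure or Z | $x^{2-1/K}/\ln^2(1/x)$ | $x^{2-1/K}\ln^{5/2}(1/x)$ |
| BSC with $0<p<1/2$ | $x^2$ | $x^{2-1/K}\ln^{5/2}(1/x)$ |

## 2 Channel Model and Notation

Rates are in nats, and $h$ is the binary entropy function. Let $W(v|u)$ be a channel with finite alphabets $\mathcal U$ and $\mathcal V$ and capacity $C_0>0$. We write $d=|\mathcal U|$ and discard outputs that never occur.

The source maps a uniform message of rate $R$ to a codeword $U\in\mathcal U^n$. Given $U$, the relays receive independent sequences $V_1,\dots,V_K$, each with law $W^n(\cdot|U)$. Relay $i$ sends an index $f_i(V_i)$ taking at most $e^{nB/K}$ values, and the destination decodes from the $K$ indices. The capacity $C_K(B)$ is the supremum of the rates achievable with vanishing average error probability. Since $C_K(B)\le B$, the gap
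$$\Gamma_K(x)=(C_0+x)-C_K(C_0+x)$$
is nonnegative.

Replacing an independent noisy point-to-point link by a noiseless link of equal capacity does not change the capacity of a network [17]. The symmetric network of [1] is therefore the case $W=\mathrm{BSC}(p_s)$ and $B=K(\ln2-h(p_d))$.

**Definition 1.** *An output $v$* reveals *an input $a$ if $W(v|a)>0$ and $W(v|b)=0$ for all $b\ne a$. The channel is* revealing *if every input, with at most one exception, is revealed by some output.*

For a capacity-achieving input law $P_*$ with output law $P_V$, let $\imath(u;v)=\ln\big(W(v|u)/P_V(v)\big)$, extended additively to sequences. Let $\sigma^2$ be its single-letter variance.

**Definition 2.** *The channel has* positive dispersion *if $\sigma^2>0$ for some such $P_*$.*

The following channels are revealing and have positive dispersion:

- erasure channels over any input alphabet, with erasure probability in $(0,1)$;
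- Z-channels with cross-over probability in $(0,1)$;
- a BSC whose output is replaced, with any fixed probability in $(0,1)$, by a marked copy of the input.

The BSC with $0<p<1/2$ has positive dispersion but is not revealing. All constants below may depend on $W$ and $K$, but not on $n$.

## 3 Upper Bounds to Capacity

**Theorem 1.** *Let $W$ be revealing and $K\ge2$. There is $c>0$ such that, for all sufficiently small $x>0$,*
$$\Gamma_K(x)\ge \frac{c\,x^{2-1/K}}{\ln^2(1/x)} .$$

We first reduce the theorem to an entropy inequality, which we then prove through three lemmas.

### 3.1 Reduction to Identical Relays

Suppose that $\Gamma_K(x)<\delta$, and choose an achievable rate $R>B-\delta$, where $B=C_0+x$. By Fano's inequality and the conditional independence of the relays,
$$nR\le nB-\sum_{i=1}^K H(f_i(V_i)|U)+o(n).$$
Also,
$$nR\le H(U)+o(n)\le nC_0+H(U|V_1)+o(n).$$

Define $f(v)=(f_1(v),\dots,f_K(v))$ and $F_i=f(V_i)$, so that every relay now computes all $K$ functions. For large $n$ we obtain
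$$H(F_1|U)\le n\delta,\qquad H(U|F_1,\dots,F_K)\le n\delta, \tag{1}$$
$$\varepsilon:=\tfrac1nH(U|V_1)\ge x-\delta . \tag{2}$$

We bound $\varepsilon$ using only (1). Write $P$ for the law of $U$, and $(V,F)$ for a generic copy of $(V_i,F_i)$. A subscript $t$ denotes a coordinate.

### 3.2 Coupling the Relays to a Common Observation

**Lemma 1.** *The pair $(U,V)$ can be extended to $(U,V,Y,U')$ so that:*

*(a) given $(U,F)$, the sequence $Y$ has law $W^n(\cdot|U)$;*

*(b) given $(U,V,Y)$, the sequence $U'$ has the posterior law $P_{U|V}(\cdot|V)$;*

*(c) with $w=\frac1n\sum_t\Pr\{U'_t\ne U_t\}$ and $N=|\{t:U'_t\ne U_t,\ Y_t\ne V_t\}|$, we have $\mathbb EN\le n\sqrt{2\delta w}$.*

*Proof of Lemma 1.* We use Marton's coupling [13]. Let $\pi_t=W(\cdot|U_t)$, and let $\nu_t$ be the law of $V_t$ given $(U,F,V^{t-1})$. Put
$$r_t=\big(1-\pi_t(V_t)/\nu_t(V_t)\big)^+ .$$
Using fresh randomness at each $t$, set $Y_t=V_t$ with probability $1-r_t$. Otherwise, draw $Y_t$ from the law proportional to $(\pi_t-\nu_t)^+$. Given $(U,F,V^{t-1},Y^{t-1})$, the law of $Y_t$ is $\min(\nu_t,\pi_t)+(\pi_t-\nu_t)^+=\pi_t$. This proves (a).

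Since $z-1-\ln z\ge\frac12((1-z)^+)^2$ for $z>0$,
$$\sum_t\mathbb E r_t^2\le2\sum_t\mathbb ED(\nu_t\|\pi_t)=2I(V;F|U)\le2n\delta .$$
Now draw $U'$ as in (b). Then $\mathbb EN\le\sum_t\mathbb E[r_t\mathbf 1\{U'_t\ne U_t\}]$, and the Cauchy–Schwarz inequality gives (c). □

The triples $(U,U',V)$ and $(U',U,V)$ have the same law. In particular,
$$H(F|U')=H(F|U)\le n\delta . \tag{3}$$

The guess $U'$ may be incompatible with $Y$, so we smooth the channel. For $\theta\in(0,1)$, define
$$\tilde W(v|u)=\max\Big\{W(v|u),\ \theta\max_aW(v|a)\Big\},\qquad \kappa=\max_u\sum_v\tilde W(v|u)-1 .$$
Then $0\le\kappa\le d\theta$, and every ratio $\tilde W(v|b)/\tilde W(v|a)$ lies in $[\theta,1/\theta]$. Put
$$Z(y)=\sum_uP(u)\tilde W^n(y|u),\qquad q(u|y)=\frac{P(u)\tilde W^n(y|u)}{Z(y)},\qquad \eta=2\sqrt{2\delta w}\,\ln\frac1\theta .$$
Note that $Z\ge P_Y$ and $\sum_yZ(y)\le e^{n\kappa}$.

**Lemma 2.** *For every channel $W$, condition (1) implies*
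$$\mathbb E[-\ln q(U'|Y)]\le n(\varepsilon+\kappa+\eta), \tag{4}$$
$$\varepsilon\le K(\delta+\kappa+\eta)+\delta . \tag{5}$$

*Proof of Lemma 2.* Jensen's inequality gives $\mathbb E\ln Z(Y)\le-H(Y)+n\kappa$. Since $\tilde W\ge W$ and $(U,Y)$ has the law of $(U,V)$,
$$\mathbb E[-\ln q(U|Y)]\le H(U)+H(Y|U)-H(Y)+n\kappa=n(\varepsilon+\kappa).$$

Let $\Lambda(y)=\ln\big(\tilde W^n(y|U')/\tilde W^n(y|U)\big)$. By exchangeability, $\mathbb E\Lambda(V)=0$. Only the $N$ coordinates counted in Lemma 1 contribute to $\Lambda(Y)-\Lambda(V)$, and each contributes at most $2\ln(1/\theta)$ in absolute value. Hence $|\mathbb E\Lambda(Y)|\le n\eta$. As $\mathbb E\ln P(U')=\mathbb E\ln P(U)$, we get (4).

Next, predict $F$ from $Y$ using the conditional law $g(j|y)=\sum_uq(u|y)P_{F|U}(j|u)$. Given $(V,Y)$, Jensen's inequality over the posterior of $U'$ yields
$$\ln g(F|Y)\ge\mathbb E\left[\ln\frac{q(U'|Y)\,P_{F|U}(F|U')}{P_{U|V}(U'|V)}\ \middle|\ V,Y\right].$$
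Taking expectations and using (3) and (4),
$$H(F|Y)\le\mathbb E[-\ln g(F|Y)]\le n(\varepsilon+\kappa+\eta)+n\delta-n\varepsilon .$$

Finally, fix $(U,Y)$ and draw $K$ conditionally independent copies $(V_i,F_i,U'_i)$ of $(V,F,U')$. By Lemma 1(a), $F$ is independent of $Y$ given $U$. So $(U,F_1,\dots,F_K)$ has the same law as in the network, and (1) still holds. Therefore
$$n\varepsilon=H(U|Y)\le KH(F|Y)+H(U|F_1,\dots,F_K),$$
which gives (5). □

### 3.3 Unanimous Errors Are Rare

We keep the $K$ copies just constructed.

**Lemma 3.** *Let $W$ be revealing, and let $\mathcal U^*$ be the set of revealed inputs. For each $a\in\mathcal U^*$, fix an output $v_a$ revealing it, and put $\alpha=\min_{a\in\mathcal U^*}W(v_a|a)$. If (1) holds and $\kappa\le1$, then*
$$\frac\alpha2\Big(\frac w{2d}\Big)^K\le\kappa+(K+1)\delta+K(\varepsilon+\kappa+\eta). \tag{6}$$

*Proof of Lemma 3.* Write $\bar u=(u_1,\dots,u_K)$ and $\bar U'=(U'_1,\dots,U'_K)$. Define the set of unanimous errors
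$$T(u,\bar u)=\{t:\ u_{1,t}=\dots=u_{K,t}\in\mathcal U^*\setminus\{u_t\}\},$$
and let $T=T(U,\bar U')$. We bound $\mathbb E|T|$ from both sides.

*Step 1: Lower bound.* Of any two distinct inputs, at least one lies in $\mathcal U^*$. Exchangeability of $(U,U')$ thus gives
$$\sum_t\sum_{a\in\mathcal U^*}\Pr\{U'_t=a\ne U_t\}\ge nw/2 .$$
The guesses are independent and identically distributed given $(U,Y)$, and there are at most $nd$ pairs $(t,a)$. By Jensen's inequality,
$$\mathbb E|T|=\sum_t\sum_{a\in\mathcal U^*}\mathbb E\Big[\Pr\{U'_t=a\ne U_t\mid U,Y\}^K\Big]\ge n\Big(\frac w{2d}\Big)^K . \tag{7}$$

*Step 2: A reference measure.* Define
$$Q(\bar u,y)=Z(y)\prod_{i=1}^Kq(u_i|y)=P(u_1)\tilde W^n(y|u_1)\prod_{i=2}^Kq(u_i|y).$$
Its total mass is at most $e^{n\kappa}$. For $P(u)>0$,
$$q(u|y)=P(u)\Big/\sum_{z\in\mathcal U^n}P(z)\prod_t\frac{\tilde W(y_t|z_t)}{\tilde W(y_t|u_t)} .$$
Suppose that $u_t=a\in\mathcal U^*$, and replace $y_t$ by $v_a$. The $t$-th ratio stays at $1$ if $z_t=a$. Otherwise it becomes $\theta$, its smallest possible value. The replacement therefore cannot decrease $q(u|y)$.

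Now fix $\bar u$, a coordinate $t$ with $u_{1,t}=\dots=u_{K,t}=a\in\mathcal U^*$, and all other coordinates of $y$. The product $\prod_{i\ge2}q(u_i|y)$ is maximized at $y_t=v_a$. So $y_t=v_a$ carries at least a fraction $\alpha/(1+\kappa)\ge\alpha/2$ of $\sum_{y_t}Q(\bar u,y)$.

Let $\mathcal E(u,\bar u)$ be the set of $y$ with $y_t\ne v_{u_{1,t}}$ for all $t\in T(u,\bar u)$. Applying the last bound to one coordinate at a time,
$$\sum_{y\in\mathcal E(u,\bar u)}Q(\bar u,y)\le e^{-\alpha|T(u,\bar u)|/2}\sum_yQ(\bar u,y). \tag{8}$$

*Step 3: Upper bound.* The sequence $Y$ is a channel output for $U$, so it never reveals a symbol different from $U_t$. Hence $Y\in\mathcal E(U,\bar U')$ with probability one. By (8), the measure
$$\mu(u,\bar u,y)=P_{U|\bar U'}(u|\bar u)\,Q(\bar u,y)\,e^{\alpha|T(u,\bar u)|/2}\,\mathbf 1\{y\in\mathcal E(u,\bar u)\}$$
has total mass at most $e^{n\kappa}$. Gibbs' inequality gives
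$$\mathbb E\ln\mu(U,\bar U',Y)+H(U,\bar U',Y)\le n\kappa .$$
We have $H(U,\bar U',Y)\ge H(Y)\ge-\mathbb E\ln Z(Y)$. Expanding $\ln\mu$ therefore yields
$$\frac\alpha2\,\mathbb E|T|\le n\kappa+H(U|\bar U')+\sum_{i=1}^K\mathbb E[-\ln q(U'_i|Y)]. \tag{9}$$

The guesses nearly determine the codeword. Indeed, by (1) and (3),
$$H(U|\bar U')\le\sum_{i=1}^KH(F_i|U'_i)+H(U|F_1,\dots,F_K)\le(K+1)n\delta .$$
Substituting this, (4), and (7) into (9) proves (6). □

### 3.4 Completing the Upper Bounds

*Proof of Theorem 1.* Assume (1) with $\delta$ small, and choose $\theta=\delta$, so that $\kappa\le d\delta\le1$. Put $\lambda=\delta\ln^2(1/\delta)$, so that $\delta\le\lambda\le1$. By (5) and (6), there is a constant $b_1$ with
$$\varepsilon\le b_1\big(\lambda+\sqrt{\lambda w}\big),\qquad w^K\le b_1\big(\lambda+\sqrt{\lambda w}\big).$$

If $w\le\lambda$, then $\varepsilon\le2b_1\lambda$. If $w>\lambda$, the second inequality gives $w^{2K-1}\le4b_1^2\lambda$, and the first gives $\varepsilon\le2b_1\sqrt{\lambda w}$. In both cases, for a constant $b_2$,
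$$\varepsilon\le b_2\,\lambda^{K/(2K-1)} . \tag{10}$$

Now take $\delta=c\,x^{2-1/K}/\ln^2(1/x)$, with $c$ chosen so that $b_2(9c)^{K/(2K-1)}\le\frac12$. For small $x$ we have $\ln(1/\delta)\le3\ln(1/x)$ and $\delta<x/2$. If $\Gamma_K(x)<\delta$, then (2) gives $\varepsilon>x/2$ while (10) gives $\varepsilon\le x/2$. Hence $\Gamma_K(x)\ge\delta$. □

**Remark 1.** *For two relays, the bound in [12, Theorem 5] uses auxiliaries $G_i$, each jointly distributed with the single-letter pair $(U,V_i)$. For $\{i,j\}=\{1,2\}$, it requires*
$$R\le I(U;V_i)+I(U;V_j|G_i)-I(U;V_i|G_i),$$
$$R\le I(U;V_j)+\tfrac B2-I(G_i;V_i|U),\qquad R\le B-\sum_iI(G_i;V_i|U).$$
*Consider the binary erasure channel with erasure probability $\beta\in(0,1)$ and uniform $U$. Let $G_i$ equal $U$ or a blank according to a fair coin. Erase $V_i$ with probability $\beta+\gamma$ when $G_i$ is blank, and with probability $\beta-\gamma$ otherwise. The first bound is then $C_0+\frac\gamma2\ln2$, and $I(G_i;V_i|U)=O(\gamma^2)$.*

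*With $\gamma=2x/\ln2$, all the constraints admit $R=B-O(x^2)$. So does the discrete bound of [11] (restated as [12, Theorem 3]), with its parameters set to $a_1=a_2=x^2$. Theorem 1 is thus strictly tighter than both for small $x$.*

**Special case: the BSC**

Lemma 3 does not apply to the BSC, but Lemma 2 does. It gives a quadratic gap, the order familiar from [7], [8].

**Theorem 2.** *Let $W=\mathrm{BSC}(p)$ with $0<p<1/2$, and let $K\ge2$. There is $c>0$ such that $\Gamma_K(x)\ge cx^2$ for all sufficiently small $x>0$.*

*Proof of Theorem 2.* Take $\theta=p/(1-p)$, so that $\tilde W=W$ and $\kappa=0$. If $\Gamma_K(x)<\delta$, then (2), (5), and $w\le1$ give $x\le(K+2)\delta+2K\sqrt{2\delta}\ln(1/\theta)$. This fails for $\delta=cx^2$ when $c$ and $x$ are small. □

## 4 Lower Bounds to Capacity

### 4.1 Coded Transmission in Two Layers

We first put the superposition scheme of [4], [5] in a convenient form. From here on, $U$ and $V_i$ denote blocks of $m$ symbols.

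**Lemma 4.** *Let $(A,S)$ be finite random variables, and let $U$ be a function of $(A,S)$ with law $P_*^m$. Let $J_i=\varphi(A,V_i)$ and $\bar J=(J_1,\dots,J_K)$. Define*
$$G=H(S|A,V_1)-H(S|A,\bar J),\qquad\Delta=K\,H(J_1|A,S).$$
*Then, for every $B>0$,*
$$C_K(B)\ge\min\{C_0+G/m,\ B-\Delta/m\}.$$

*Proof of Lemma 4.* Treat each block as one symbol and use a long random superposition code. Its cloud centers are drawn from the law of $A$ at a rate just below $I(A;V_1)$. Its satellites are drawn from the law of $S$ given $A$ at a rate just below $I(S;\bar J|A)$.

Every relay decodes the cloud center and forwards a $1/K$ share of its index. It also computes its sequence of $J_i$'s and sends a random bin index at a rate just above $H(\bar J|A)/K$.

The $J_i$ are exchangeable given $A$, so $H(J_1,\dots,J_k|A)/k$ is nonincreasing in $k$. Hence, for every set $\mathcal I$ of relays,
$$H(J_{\mathcal I}|J_{\mathcal I^c},A)\le\frac{|\mathcal I|}KH(\bar J|A).$$
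By the Slepian–Wolf theorem [18], the destination recovers all the $J_i$ sequences. It then decodes the satellite.

Per block, the message rate and the total link rate approach
$$R^*=I(A;V_1)+I(S;\bar J|A),\qquad B^*=I(A;V_1)+H(\bar J|A).$$
Since $I(A;V_1)+I(S;V_1|A)=I(U;V_1)=mC_0$, we have $R^*=mC_0+G$. Since the $J_i$ are independent given $(A,S)$, we have $B^*=R^*+\Delta$.

If $mB>B^*$, rates up to $R^*/m$ are achievable. Otherwise, running the scheme for a fraction of the time just below $mB/B^*$ achieves rates up to $BR^*/B^*\ge B-\Delta/m$. □

### 4.2 Short Blocks with Decoding-or-Erasing Relays

We now let the cloud center be an entire codebook, whose rate is slightly below $C_0$. Each relay tries to decode this inner code and reports an erasure if it fails. The gain comes from blocks on which one relay fails, whereas a block is lost only when all $K$ relays fail.

**Theorem 3.** *Let $W$ have positive dispersion and let $K\ge2$. There is $b<\infty$ such that, for all sufficiently small $x>0$,*
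$$\Gamma_K(x)\le b\,x^{2-1/K}\ln^{5/2}(1/x).$$

*Proof of Theorem 3.* We use Cramér's theorem [19, Ch. VIII]. For $m$ i.i.d. bounded variables with a fixed law of mean $0$ and variance $1$, and for $0\le z=o(m^{1/6})$, their sum is below $-z\sqrt m$ with probability $(1+o(1))\bar\Phi(z)$. Here $\bar\Phi$ is the Gaussian tail, and $\bar\Phi(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$ as $z\to\infty$.

*Step 1: The code.* All limits are as $x\downarrow0$. Put
$$s=x^{1/K},\qquad a=\sqrt{2\ln(1/s)},\qquad m=\left\lfloor\frac{\sigma^2s^2}{196\,a^4x^2}\right\rfloor,$$
$$\tau=mC_0-a\sigma\sqrt m,\qquad L=3\ln m,\qquad M=\lceil e^{\tau-L}\rceil .$$
Since $K\ge2$, $m$ is at least a constant times $1/(x\ln^2(1/x))$. Thus $a=O(\sqrt{\ln m})$, $m^{-3}=o(x)$, and $m^{-2}=o(s)$.

Let $A=(A(1),\dots,A(M))$ consist of independent words with law $P_*^m$. Let $S$ be uniform on $\{1,\dots,M\}$ and independent of $A$, and set $U=A(S)$. Let $J_i$ be the least $j$ with $\imath(A(j);V_i)\ge\tau$, or an erasure if there is none.

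*Step 2: Failure probabilities.* Say that relay $i$ *fails* if $\imath(U;V_i)<\tau$. This has probability
$$q_1\sim\bar\Phi(a)\sim \frac{s}{a\sqrt{2\pi}} .$$
If all relays fail, then $\sum_i\imath(U;V_i)<K\tau$. Because $P_*$ achieves capacity, the single-letter information density has conditional mean $C_0$ at every input in its support. The densities at different relays are therefore uncorrelated. The sum consists of $m$ i.i.d. terms of mean $KC_0$ and variance $K\sigma^2$, so all relays fail with probability
$$q_K\le(1+o(1))\bar\Phi(a\sqrt K)=O(s^K/a)=o(x).$$

*Step 3: The reports.* Let $\hat J_i$ be an erasure if relay $i$ fails, and $S$ otherwise. By Markov's inequality, an untransmitted word passes the threshold with probability at most $e^{-\tau}$. Hence $\Pr\{J_i\ne\hat J_i\}\le(M-1)e^{-\tau}\le m^{-3}$.

As $\ln M=O(m)$, Fano's inequality bounds both $H(J_i|\hat J_i)$ and $H(\hat J_i|J_i)$ by $O(m^{-2})$. It follows that
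$$\Delta\le Kh(q_1)+O(m^{-2})=O(sa), \tag{11}$$
$$H(S|A,\bar J)\le q_K\ln M+O(m^{-2})=o(mx). \tag{12}$$

*Step 4: The uncertainty of one relay.* Consider the conditional law
$$Q_0(v|A)=e^{-L}P_V^m(v)+(1-e^{-L})\frac1M\sum_jW^m(v|A(j)).$$
Keeping either its first term or the term $j=S$ gives
$$\ln\frac{W^m(V_1|U)}{Q_0(V_1|A)}\le\min\{\imath(U;V_1)+L,\ \ln M\}+2e^{-L}.$$
The expectation of the left side is at least $I(S;V_1|A)=\ln M-H(S|A,V_1)$. Using $\ln M\ge\tau-L$, we obtain
$$\begin{aligned}H(S|A,V_1)&\ge\mathbb E\big(\tau-2L-\imath(U;V_1)\big)^+-2m^{-3}\\&\ge\Big(\frac{\sigma\sqrt m}a-2L\Big)\Pr\Big\{\imath(U;V_1)<\tau-\frac{\sigma\sqrt m}a\Big\}-2m^{-3}.\end{aligned}$$
The last probability is asymptotic to $\bar\Phi(a+1/a)\sim s/(ea\sqrt{2\pi})$. Since $e\sqrt{2\pi}<7$, for small $x$,
$$H(S|A,V_1)\ge\frac{\sigma s\sqrt m}{7a^2}\ge2mx . \tag{13}$$

*Step 5: Conclusion.* By (12) and (13), $G\ge mx$. Lemma 4 and (11) now give
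$$\Gamma_K(x)\le\Delta/m=O(a^5x^2/s)=O\big(x^{2-1/K}\ln^{5/2}(1/x)\big).$$
□

### 4.3 The Critical Exponent

Theorems 1 and 3 together give our main result.

**Theorem 4.** *Let $W$ be revealing and have positive dispersion. For every fixed $K\ge2$,*
$$\lim_{x\downarrow0}\frac{\ln\Gamma_K(x)}{\ln x}=2-\frac1K .$$

**Remark 2.** *For these channels, the capacity is differentiable at $B=C_0$ with slope one, but it is not twice differentiable there. Moreover, $\Gamma_{K+1}(x)/\Gamma_K(x)\to0$. Just above $C_0$, dividing the same total link capacity among one more relay therefore strictly increases the capacity.*

**Special case: the BSC**

For the symmetric network of [1] with $K\ge2$ and $0<p_s<1/2$, Theorems 2 and 3 give, for small $x$,
$$c\,x^2\le\Gamma_K(x)\le b\,x^{2-1/K}\ln^{5/2}(1/x). \tag{14}$$

**Remark 3.** *The lower bound on the capacity in (14) is beyond single-letter decoding and compression. With a decoded layer $A$ and quantizations $\hat V_i$ generated from $(A,V_i)$, such a scheme satisfies*
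$$R\le I(A;V_1)+\sum_iI(U;\hat V_i|A),\qquad R\le B-\sum_iI(V_i;\hat V_i|U,A).$$
*Let $\rho=1-2p_s$. The post-processing strong data-processing inequality for the BSC [20] states that $I(U;\hat V_i|A)\le\rho^2I(V_i;\hat V_i|A)$. Hence $R\le C_0+\frac{\rho^2}{1-\rho^2}(B-R)$, that is, $R\le C_0+\rho^2x$. By (14), the capacity is $C_0+x-o(x)$.*

## 5 Reflection

Decoding relays achieve the capacity up to $B=C_0$. For revealing channels of positive dispersion, we have found the order of the loss just beyond that point, up to logarithmic factors and for every fixed $K\ge2$.

The two bounds reflect the same balance. Ignoring logarithms, a scheme that gains $x$ and wastes $\delta$, and in which one relay gets a fraction $w$ of the symbols wrong, must satisfy $x\lesssim\sqrt{\delta w}+\delta$ and $w^K\lesssim\sqrt{\delta w}+\delta$. The first inequality alone gives a quadratic gap. The second accounts for symbols that all relays miss, and it produces the dependence on $K$. Short blocks with failure probability about $x^{1/K}$ attain the resulting bound.

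Two questions remain open. One is the exact logarithmic factor. The other is whether $2-1/K$ is also the exponent for the BSC, where (14) confines it to $[2-1/K,\,2]$. Only Lemma 3 uses a revealing output, so an analogue of that lemma for the BSC would settle this.
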